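# Accuracy-first Privacy for Arbitrary Statistics at Nearly the Sampling Rate over a Finite Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy-first mechanism lets an analyst name the error she can tolerate and pay the privacy cost that it requires. Privacy filters for such mechanisms charge separately for every answer. We show that, when records come from a finite universe of size $N$, a whole list of accuracy targets can be met at a cost governed by its hardest member, whatever the statistics are.

Suppose that each of $k$ statistics, listed in advance, has an interval of acceptable answers on a finite grid $V$. Suppose also that each has a non-private procedure which sees a random subsample, may abstain, and is rarely wrong. If sampling rate $q$ suffices for each procedure separately, then one mechanism meets all $k$ targets with high probability, on datasets of at most $n$ records, with pure ex-post privacy loss $q\cdot\log N\cdot\mathrm{polylog}(k,n,|V|)$. It needs no linearity, no sensitivity bound and no knowledge of $q$. Over a wide range of parameters, some lists require loss $\Omega(q\log N\log k)$.

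The same technique applies to estimation over a finite universe under any metric of negative type, such as Euclidean distance in any dimension. An estimator that uses $s$ samples can be made $\epsilon$-differentially private with $O(s\log^4(2s)\log N/\epsilon)$ samples and a constant factor more error. Our mechanisms use exhaustive search and are not computationally efficient.

## 1 Introduction

People who publish statistics usually know how accurate each number has to be before they know what privacy parameter to use. Accuracy-first mechanisms [15, 27] follow this order. They reduce the noise until an answer is good enough, and report an *ex-post* privacy loss that depends on where they stopped. Rogers, Samorodnitsky, Wu and Ramdas [22] showed how to run many Brownian noise reductions under one budget. Their motivating task was to release as many counts as possible, each within a given relative error.

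Two limitations remain. The first is that every answer is paid for, so a fixed budget buys a number of counts of size $c$ that grows only like $c^2$. The second is that noise is calibrated to global sensitivity. Many statistics have no useful sensitivity bound, such as a regression coefficient in a small group or the output of someone else's program. Later work extends ex-post guarantees to more general private subroutines [11, 21], but those subroutines must already be private.

A survey statistician has a measure of difficulty that applies to any statistic: the fraction $q$ of the population that must be sampled to reach the target. This measure hardly accumulates, because a slightly larger sample serves many statistics at once. We ask whether privacy behaves in the same way. Publishing the statistics of a subsample does not settle the question, since it can expose every sampled record.

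We make the following contributions. Throughout, records come from a finite universe of size $N$.

- **A list of targets costs about as much as the largest sampling rate that it needs (Theorem 4).** Take a list of statistics with interval targets on a finite grid, and non-private procedures that are rarely wrong. We meet every target with pure ex-post loss $q\log N$ times polylogarithmic factors in the length of the list, the grid size and the dataset size. Here $q$ is the rate needed by the hardest statistic on the actual dataset.
- **This is optimal in the worst case up to polylogarithmic factors (Theorem 5).** Some lists of $k$ statistics require loss $\Omega(q\log N\log k)$. This holds for large $k$ and $N$ with $\log^2N\le k$ and $\log k\le\min\{\sqrt N,1/q\}$.
- **Estimation needs only logarithmically more data under privacy (Theorem 6).** For a metric of negative type, an estimator using $s$ samples can be replaced by an $\epsilon$-differentially private one using $O(s\log^4(2s)\log N/\epsilon)$ samples, with 16 times the error. The dimension of the parameter does not appear.

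The mechanisms search over all datasets, so these results are information-theoretic. The statistics within a list are fixed before it is answered, although successive lists may be chosen adaptively. Some dependence on $N$ is unavoidable, even under approximate differential privacy [5].

Our main technical contribution is a way of doubling the number of accurate answers. The inverse sensitivity mechanism [2, 16] can release any $T$ bits about a dataset, but they are only correct for some other dataset, about $T/\epsilon$ records away. A subsample sees a $q$ fraction of these changes, so their effect is described by about $(qT/\epsilon)\log N$ bits. If this is much less than $T$, then accurate answers to $T/2$ random queries contain enough information to undo it. We cannot make the correction afterwards, because the other dataset is unknown. We therefore make it beforehand, for every possible dataset, and release the corrected function. Logarithmically many such stages suffice.

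Several ingredients are borrowed. The correction is a convex projection, as in [18]. That a fit to random queries extends to most queries is used in [7, 8], and decoding from a short message and a nearby object goes back to Slepian and Wolf [25]. Our passage from average to worst-case error has the same purpose as boosting for queries [8], and uses the softmax descent of [14, 24].

The closest general method is sample-and-aggregate [19, 26]. It runs an estimator on disjoint blocks of $s$ records and combines the results privately, with a number of blocks that grows polynomially in the number of statistics. Feldman and Steinke [9] study such guarantees for many adaptively chosen estimators. The dependence on $k$ becomes logarithmic if each block is treated as one record for private multiplicative weights [12]. The universe then has size $N^s$, so the number of blocks grows like $\sqrt{s\log N}$ under approximate privacy. For non-adaptive lists, we remove this polynomial dependence on $s$ and obtain pure privacy. Recent black-box evaluators [1] give a different guarantee, in terms of the values of a function on nearby subsets of the data.

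For linear queries, logarithmic dependence on $k$ is classical [3, 12], and the optimal additive rates under pure privacy were obtained in [17, 28, 29]. Ghazi et al. [10] answer linear queries with relative error, with an additive term that is polylogarithmic under approximate privacy and grows like $\sqrt n$ under pure privacy. These results rely on linearity, and several of them are much more efficient than ours.

## 2 Preliminaries

Let $\mathcal U$ be a universe of size $N\ge2$. A dataset is a multiset of records from $\mathcal U$, and $\mathcal X$ is the finite set of datasets with at most $n$ records. We write $d(x,z)$ for the least number of insertions and deletions that turn $x$ into $z$. Two datasets are neighbors if $d(x,z)=1$. Logarithms are natural unless a base is shown, $\beta\in(0,1/2]$ is a failure probability, and $C$ denotes absolute constants.

**Definition 2.1 ([6, 15]).** Let $\mathcal E$ be a nonnegative function on outcomes. A mechanism $A$ is *$\mathcal E$-ex-post private* if, for all neighbors $x,x'$ and all events $E$,
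$$\Pr[A(x)\in E]\le\mathbb E\left[e^{\mathcal E(A(x'))}\mathbf 1\{A(x')\in E\}\right].$$
It is *$\epsilon$-differentially private* ($\epsilon$-DP) if this holds with $\mathcal E\equiv\epsilon$.

Suppose that step $i$ of an interaction is $\epsilon_i$-DP given the earlier outputs, and that the decision to stop depends only on those outputs. Multiplying likelihood ratios shows that a transcript stopped after step $j$ has ex-post loss at most $\epsilon_1+\dots+\epsilon_j$.

**Lemma 2.1 (Inverse sensitivity mechanism [2, 16]).** Let $c$ be any function on $\mathcal X$ with at most $M$ values. On input $x$, output $a\in c(\mathcal X)$ with probability proportional to
$$\exp\left(-\tfrac\epsilon2\min\{d(x,z):c(z)=a\}\right).$$
This mechanism is $\epsilon$-DP. With probability at least $1-Me^{-\epsilon r/2}$, its output equals $c(z)$ for some $z$ with $d(x,z)\le r$.

*Proof.* It is an exponential mechanism whose score has sensitivity one. The value $c(x)$ has weight one, and each value that violates the conclusion has weight at most $e^{-\epsilon r/2}$. ∎

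### 2.1 Subsamples

For $q\in(0,1]$, let $S_q(x)$ keep each record of $x$ independently with probability $q$. Using the same coins for common records gives a coupling with
$$\mathbb E\,d\big(S_q(x),S_q(z)\big)\le q\,d(x,z).\tag{1}$$

We will be releasing expectations of statistics of $S_q(x)$. Such a statistic may be randomized, since we can replace it by its mean given the subsample.

**Lemma 2.2.** For every positive integer $B$, one can generate $B$ independent copies of $S_q(x)$ from one copy of $S_{q'}(x)$ without further access to $x$, where $q'=1-(1-q)^B\le Bq$.

*Proof.* The $B$ copies give each record a label consisting of $B$ independent Bernoulli$(q)$ bits. The records with nonzero labels are distributed as $S_{q'}(x)$. Given these records, the labels are independent and have a known law. ∎

### 2.2 Rademacher averages

For a class $\mathcal H$ of real functions and points $I=(\omega_1,\dots,\omega_T)$, let
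$$\mathrm{Rad}_I(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1T\sum_{i=1}^T\sigma_ih(\omega_i),$$
where the $\sigma_i$ are independent uniform signs. This is unchanged by taking the convex hull of $\mathcal H$ or by subtracting a fixed function. All our classes are continuously parametrized by a finite-dimensional simplex, so their suprema are measurable.

**Lemma 2.3 (See [20]).**

(a) Composing every member of $\mathcal H$ with a fixed $K$-Lipschitz function multiplies $\mathrm{Rad}_I(\mathcal H)$ by at most $K$.

(b) Suppose that the members of $\mathcal H$ take values in $[0,4]$, and that $I$ consists of $T$ independent draws from $\gamma$. With probability at least $1-\beta$,
$$\sup_{h\in\mathcal H}\Big|\frac1T\sum_ih(\omega_i)-\mathbb E_\gamma h\Big|\le2\,\mathbb E_I\mathrm{Rad}_I(\mathcal H)+\sqrt{\frac{8\log(2/\beta)}T}.$$

## 3 Releasing Subsample Statistics with Small Average Error

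Let $\gamma$ be a public distribution on indices $\omega$. Let $\phi_\omega:\mathcal X\to[-1,1]$ be arbitrary statistics, measurable in $\omega$. Define
$$F_x(\omega)=\mathbb E\,\phi_\omega(S_q(x)).$$
Our goal is to release the function $F_x$ with small error in the norm $\|v\|_\gamma^2=\mathbb E_\gamma v(\omega)^2$. For a sample $I$ of $T$ indices, we write $\|v\|_I^2=\frac1T\sum_iv(\omega_i)^2$. We use the same notation for vectors with one coordinate for each entry of $I$. Finally, let
$$K_r(x)=\mathrm{conv}\{F_z:z\in\mathcal X,\ d(x,z)\le r\}.$$

### 3.1 The complexity of a neighborhood

A ball of radius $r$ can contain roughly $N^r$ datasets. The next lemma says that, for subsample statistics, it behaves like a set of roughly $N^{qr}$ points. The size of $x$ plays no role.

**Lemma 3.1.** For every $x$, every $r\ge0$ and every sample $I$ of size $T$,
$$\mathrm{Rad}_I(K_r(x))\le\sqrt{\frac{2\,(\log2+qr\log(4N))}T}.$$

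*Proof.* Fix $\lambda>0$. For $y\in\mathcal X$, put
$$Z(y)=\sum_i\sigma_i\phi_{\omega_i}(y),\qquad H(y)=\max_{y'\in\mathcal X}\big\{\lambda Z(y')-d(y,y')\log(4N)\big\}.$$
Fix the signs. If $d(x,z)\le r$, the coupling (1) gives
$$\lambda\sum_i\sigma_iF_z(\omega_i)=\mathbb E\,\lambda Z(S_q(z))\le\mathbb E\,H(S_q(x))+qr\log(4N).$$
The right side does not depend on $z$.

At most $(2N)^h$ datasets lie at distance $h$ from a given $y$, and $\mathbb E_\sigma e^{\lambda Z(y')}\le e^{\lambda^2T/2}$. Jensen's inequality therefore gives, for every $y$,
$$\mathbb E_\sigma H(y)\le\log\sum_{y'}(4N)^{-d(y,y')}\,\mathbb E_\sigma e^{\lambda Z(y')}\le\log2+\frac{\lambda^2T}2.$$
Hence
$$\mathrm{Rad}_I(K_r(x))\le\frac{\log2+qr\log(4N)}{\lambda T}+\frac\lambda2.$$
Optimizing over $\lambda$ completes the proof. ∎

**Lemma 3.2.** Fix $x$ and $r$, and let $I$ consist of $T$ independent draws from $\gamma$. With probability at least $1-\beta$, every $v\in K_r(x)$ satisfies
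$$\Big|\,\|v-F_x\|_I^2-\|v-F_x\|_\gamma^2\,\Big|\le15\sqrt{\frac{(1+qr)\log(4N/\beta)}T}.$$

*Proof.* Apply Lemma 2.3(b) to the functions $(v-F_x)^2$. Squaring is 4-Lipschitz on $[-2,2]$, so their Rademacher average is at most $4\,\mathrm{Rad}_I(K_r(x))$. Now use Lemma 3.1 and $8\sqrt2+\sqrt8<15$. ∎

### 3.2 The refinement mechanism

Given a target error $\alpha\in(0,1]$, set
$$L=\Big\lceil\log_2\Big(2+\frac{4qn}\alpha\Big)\Big\rceil,\qquad\Gamma=\log\frac{8NL}\beta,\qquad m=\Big\lceil\frac{8L}{\alpha^2}\Big\rceil,$$
$$T_j=2^j\Big\lceil\frac{28800\,L^2\Gamma}{\alpha^4}\Big\rceil,\qquad r_j=\frac{2^j\alpha}{4q},\qquad\epsilon_0=\frac{16\,q\,T_0\log(2m+1)}\alpha.$$
Note that $r_L\ge n$.

**Definition 3.1 (Refinement mechanism).** Let $G_0(z)=F_z$ for every $z\in\mathcal X$. For $j=0,\dots,L-1$, do the following.

1. Draw a public sample $I_j$ of $T_j$ independent indices from $\gamma$.
2. For every $z$, let $c_j(z)$ be the vector of values of $G_j(z)$ on $I_j$, each rounded to the nearest multiple of $1/m$.
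3. Release $a_j$ by applying Lemma 2.1 to $c_j$ and the private dataset, with parameter $\epsilon_0$.
4. For every $z$, let $G_{j+1}(z)$ minimize $\|v-a_j\|_{I_j}$ over $v\in K_{r_{j+1}}(z)$. Break ties by taking the convex weights of least Euclidean norm.

Output $G_L(\emptyset)$, where $\emptyset$ is the empty dataset.

Only step 3 reads the private dataset. Step 4 defines a public function on all of $\mathcal X$, which corrects each dataset using the answers already released.

**Theorem 1.** The refinement mechanism is $\epsilon$-DP with
$$\epsilon=L\epsilon_0\le C\,q\,\alpha^{-5}L^3\log(2L/\alpha)\log(NL/\beta).$$
For every $x\in\mathcal X$, its output $v$ satisfies $\|v-F_x\|_\gamma\le\alpha$ with probability at least $1-\beta$.

*Proof.* The function $c_j$ is determined by the public samples and the earlier outputs. Privacy thus follows from Lemma 2.1 and composition.

For accuracy, fix $x$. We use two families of $L$ events, each failing with probability at most $\beta/(2L)$.

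*Nearby witnesses.* The function $c_j$ has at most $(2m+1)^{T_j}$ values, and
$$\epsilon_0r_j/2=2T_j\log(2m+1)\ge T_j\log(2m+1)+\log(2L/\beta).$$
By Lemma 2.1, except with probability $\beta/(2L)$ there is a dataset $z_j$ with
$$a_j=c_j(z_j),\qquad d(x,z_j)\le r_j.\tag{2}$$
Put $z_L=\emptyset$, so that $d(x,z_L)\le r_L$ also holds.

*Representative samples.* Apply Lemma 3.2 to $I_j$ and $K_{2r_{j+1}}(x)$. We have $1+2qr_{j+1}=1+2^j\alpha\le2^{j+1}$. So, except with probability $\beta/(2L)$, every $v\in K_{2r_{j+1}}(x)$ satisfies
$$\Big|\,\|v-F_x\|_{I_j}^2-\|v-F_x\|_\gamma^2\,\Big|\le15\sqrt{\frac{2\Gamma}{T_0}}\le\frac{\alpha^2}{8L}.\tag{3}$$
This bound is uniform, so it applies to functions $v$ that depend on $I_j$.

Assume (2) and (3) for all $j<L$, and write $v_j=G_j(z_j)$. Then $v_L$ is the output, and
$$v_j\in K_{r_j}(z_j)\subseteq K_{2r_j}(x).$$
By (1), the subsamples of $x$ and $z_0$ can be coupled to differ with probability at most $qr_0$. Hence $\|v_0-F_x\|_\gamma\le2qr_0=\alpha/2$.

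Now fix $j<L$. Since $d(x,z_{j+1})\le r_{j+1}$, the convex set $K_{r_{j+1}}(z_{j+1})$ contains $F_x$. On the coordinates $I_j$, the function $v_{j+1}$ is the Euclidean projection of $a_j$ onto this set. Projection does not increase the distance to any point of the set, so
$$\|v_{j+1}-F_x\|_{I_j}^2\le\|a_j-F_x\|_{I_j}^2\le\|v_j-F_x\|_{I_j}^2+\frac2m.$$
The second inequality holds because $a_j$ is within $1/(2m)$ of $v_j$ in each coordinate, and squaring is 4-Lipschitz on $[-2,2]$.

Both $v_j$ and $v_{j+1}$ lie in $K_{2r_{j+1}}(x)$. Applying (3) to each, and using $2/m\le\alpha^2/(4L)$, we obtain
$$\|v_{j+1}-F_x\|_\gamma^2\le\|v_j-F_x\|_\gamma^2+\frac{\alpha^2}{2L}.$$
Summing over $j$ gives $\|v_L-F_x\|_\gamma^2\le\alpha^2/4+\alpha^2/2<\alpha^2$. ∎

**Remark 1.** The convex hull keeps the overhead polylogarithmic. If step 4 chose the best single dataset, the triangle inequality would lose a factor of two at each of the $L$ stages.

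### 3.3 Vector-valued statistics

All later sections use Theorem 1 through the following consequence.

**Theorem 2.** Let $\Phi$ be any map from $\mathcal X$ to the unit ball of a real Hilbert space. There is an $\epsilon$-DP mechanism with
$$\epsilon\le C\,q\log^4(2+qn)\log(N/\beta)$$
whose output $w$ satisfies $\|w-\mathbb E\,\Phi(S_q(x))\|\le1/100$ with probability at least $1-\beta$, for every $x\in\mathcal X$.

*Proof.* Since $\mathcal X$ is finite, we may work in the finite-dimensional span of the values of $\Phi$. Let $\gamma$ be the standard Gaussian measure there, and put
$$\phi_\omega(y)=\|\Phi(y)\|\,\mathrm{sign}\langle\omega,\Phi(y)\rangle.$$
Rotation invariance gives $\mathbb E_\gamma[\omega\,\phi_\omega(y)]=\sqrt{2/\pi}\,\Phi(y)$.

Obtain $v$ from Theorem 1 with $\alpha=1/200$, and output $w=\sqrt{\pi/2}\;\mathbb E_\gamma[\omega\,v(\omega)]$. When Theorem 1 succeeds, Cauchy–Schwarz gives, for every unit vector $e$,
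$$\big\langle e,\;w-\mathbb E\,\Phi(S_q(x))\big\rangle=\sqrt{\pi/2}\;\mathbb E_\gamma\big[\langle e,\omega\rangle\,(v-F_x)(\omega)\big]\le\frac{\sqrt{\pi/2}}{200}<\frac1{100}.$$
The privacy bound follows from $L=O(\log(2+qn))$ and $\log^2(2L)=O(L)$. ∎

## 4 From Average Error to Worst-case Error

Small average error allows a few answers to be badly wrong. To repair them, we encode the current errors as a unit vector concentrated on the worst ones. This vector can itself be estimated from a subsample, and Theorem 2 allows the estimator to be nonlinear.

**Theorem 3.** Let $\phi_1,\dots,\phi_k:\mathcal X\to[0,1]$ be arbitrary, and let $\alpha\in(0,1]$. There is an $\epsilon$-DP mechanism with
$$\epsilon\le C\,\frac q{\alpha^2}\,\log^3(2k)\,\log^4(2n)\,\log\frac{N\log(4k/\alpha)}\beta$$
whose output $a\in\mathbb R^k$ satisfies
$$\max_t\big|a_t-\mathbb E\,\phi_t(S_q(x))\big|\le\alpha$$
with probability at least $1-\beta$, for every $x\in\mathcal X$.

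*Proof.* Write $f_t=\mathbb E\,\phi_t(S_q(x))$. For a public estimate $a$ and an integer $\lambda\ge1$, define
$$W=W_\lambda(a)=\sum_{t=1}^k\big(e^{\lambda(f_t-a_t)}+e^{-\lambda(f_t-a_t)}\big),\qquad p_{t,\pm}=\frac{e^{\pm\lambda(f_t-a_t)}}W.$$
Let $v=(\sqrt{p_{t,\pm}})$, which is a unit vector in $\mathbb R^{2k}$.

*Estimating $v$.* Let $Y_t$ be the average of $\phi_t$ over $B=10^4\lambda^2$ independent copies of $S_q(x)$. Define $\hat v$ in the same way as $v$, with $Y_t$ in place of $f_t$. Then $\hat v=u/\|u\|$, where
$$u_{t,\pm}=v_{t,\pm}\,e^{\pm\lambda(Y_t-f_t)/2}.$$
For $\xi=\pm\lambda(Y_t-f_t)$, Jensen's inequality gives $\mathbb E e^{\xi/2}\ge1$, and Hoeffding's lemma gives $\mathbb Ee^\xi\le e^{\lambda^2/(8B)}$. Thus
$$\mathbb E(e^{\xi/2}-1)^2\le e^{\lambda^2/(8B)}-1\le\frac{\lambda^2}{4B}.$$
Averaging with the weights $p_{t,\pm}$ gives $\mathbb E\|u-v\|^2\le\lambda^2/(4B)$. Since $\|\hat v-v\|\le2\|u-v\|$, we get $\|\mathbb E\hat v-v\|\le\lambda/\sqrt B=1/100$.

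By Lemma 2.2, $\hat v$ is a randomized statistic of one subsample of rate at most $Bq$. For any $\beta'\le1/2$, Theorem 2 therefore releases a vector $w$ with $\|w-v\|\le1/50$, except with probability $\beta'$. The privacy cost is at most
$$C\,q\lambda^2\log^4(2n)\log(N/\beta').\tag{4}$$

*One update.* Let $b_t=1$ if $w_{t,+}\ge w_{t,-}$, and let $b_t=-1$ otherwise. Set $a'_t=a_t+b_t/\lambda$.

Call $t$ *wrong* if $b_t(p_{t,+}-p_{t,-})<0$. For a wrong $t$,
$$|v_{t,+}-v_{t,-}|\le|w_{t,+}-v_{t,+}|+|w_{t,-}-v_{t,-}|.$$
Multiply by $v_{t,+}+v_{t,-}$, sum, and apply Cauchy–Schwarz. This yields
$$\sum_{t\text{ wrong}}|p_{t,+}-p_{t,-}|\le2\|w-v\|\le\frac1{25}.$$
We also have $\min\{p_{t,+},p_{t,-}\}\le1/W$ for each $t$, so $\sum_t|p_{t,+}-p_{t,-}|\ge1-2k/W$. Together these give
$$\sum_tb_t(p_{t,+}-p_{t,-})\ge1-\frac{2k}W-\frac2{25}.$$
Consequently,
$$\begin{aligned}W_\lambda(a')&=W\Big(\cosh1-\sinh1\sum_tb_t(p_{t,+}-p_{t,-})\Big)\\&\le\Big(e^{-1}+\tfrac2{25}\sinh1\Big)W+2k\sinh1\;\le\;\frac W2+3k.\end{aligned}\tag{5}$$

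*The schedule.* Start from $a_t=1/2$, so that $W_1(a)\le7k$. Let $\lambda^*$ be the smallest power of two that is at least $\log(7k)/\alpha$. For $\lambda=2,4,\dots,\lambda^*$, perform $R=\lceil\log_2(49k)\rceil$ updates.

Suppose that all updates succeed and that a phase starts with $W_{\lambda/2}\le7k$. Then it starts with $W_\lambda\le W_{\lambda/2}^2\le49k^2$. By (5), it ends with
$$W_\lambda\le2^{-R}\cdot49k^2+6k\le7k.$$
By induction, the final error is at most $\log(7k)/\lambda^*\le\alpha$.

There are $O(\log^2(4k/\alpha))$ updates, and we take $\beta'$ to be $\beta$ divided by their number. The schedule does not depend on the data. Summing (4), with $R\sum_\lambda\lambda^2=O(\alpha^{-2}\log^3(2k))$, gives the privacy bound. ∎

**Remark 2.** Apply Theorem 3 to the threshold indicators of statistics with values on a finite grid. It then releases the whole sampling distribution of every statistic, within $\alpha$ in Kolmogorov distance.

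## 5 An Ex-post Private Mechanism for Arbitrary Statistics

We now let the accuracy targets determine the sampling rate. Let $Q=\{2^{-J},\dots,1/2,1\}$, where $J=\lceil\log_2n\rceil$. Let $V\subset\mathbb R$ be a finite grid, and let $\bot$ denote abstention.

**Definition 5.1 (Request).** A *request* has two parts:

- for each dataset $x$, an interval $\mathcal I(x)$ of acceptable answers;
- for each $q\in Q$, a possibly randomized, non-private procedure $\theta_q:\mathcal X\to V\cup\{\bot\}$.

The request is *sound at $x$* if, for every $q\in Q$,
$$\Pr\big[\theta_q(S_q(x))\in V\setminus\mathcal I(x)\big]\le1/5.$$
Its *rate at $x$* is the smallest $q\in Q$ for which $\Pr[\theta_q(S_q(x))\in\mathcal I(x)]\ge4/5$. If there is no such $q$, the rate is $\infty$.

Soundness is the usual requirement on a non-private procedure: it should decline to answer when its sample is too small. Our mechanism uses only the procedures, and its privacy does not depend on their soundness.

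### 5.1 Meeting all targets

**Definition 5.2 (Sampling-rate mechanism).** Given $k$ requests, go through $q\in Q$ in increasing order, and do the following at each rate.

1. Apply Theorem 3, with error $1/20$ and failure probability $\beta/(J+1)$, to the $2k|V|$ probabilities
$$\Pr[\theta_{t,q}(S_q(x))\le v],\qquad\Pr[\theta_{t,q}(S_q(x))\ge v]\qquad(t\le k,\ v\in V).$$
The outcome $\bot$ satisfies neither inequality.
2. For each unanswered request $t$, if both estimates are at least $0.3$ for some $v$, answer it with the smallest such $v$.

Stop when all requests are answered or $Q$ is exhausted. The analyst may also stop earlier, based on the outputs.

**Theorem 4.** For a sufficiently large absolute constant $C$, let
$$\Lambda=C\log^3(2k|V|)\,\log^4(2n)\,\log\frac{N\log(4k|V|n)}\beta.$$

(a) If the sampling-rate mechanism stops after rate $q$, its pure ex-post privacy loss is at most $2\Lambda q$.

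(b) Suppose that all requests are sound at $x$, with rates $q_1(x),\dots,q_k(x)$. With probability at least $1-\beta$, every answer given is acceptable, and each request $t$ has been answered once rate $q_t(x)$ is completed.

In particular, if the requests are sound, their rates are finite and the analyst does not stop early, then with probability at least $1-\beta$ all targets are met with ex-post loss at most
$$2\Lambda\max_{t\le k}q_t(x).$$

*Proof.* By Theorem 3, the step at rate $q$ is $\Lambda q$-DP. The rates up to $q$ sum to less than $2q$, which proves (a).

With probability at least $1-\beta$, all estimates at all rates are accurate to within $1/20$. Assume that this holds.

If $v\notin\mathcal I_t(x)$, then either every answer at least $v$ is unacceptable or every answer at most $v$ is. By soundness, one of the two estimates for $v$ is at most $0.25$. So $v$ is never chosen.

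At rate $q_t(x)$, the procedure gives an answer with probability at least $4/5$. Let $v\in V$ be a median of its output, conditioned on answering. Both probabilities for $v$ are at least $2/5$, so both estimates are at least $0.35$. The request is therefore answered at this rate, if it was not answered earlier. ∎

**Remark 3 (Fixed budgets and filters).** Using only the rates $q\le\epsilon/(2\Lambda)$ gives an $\epsilon$-DP mechanism. Under the hypothesis of (b), it answers every request whose rate is in that range, with probability at least $1-\beta$.

An $\epsilon$-DP step also satisfies $\epsilon^2/2$-zero-concentrated DP [4]. A list stopped at rate $q$ therefore uses at most $\frac23(\Lambda q)^2$ of the budget in the filter of Rogers et al. [22]. Adaptively chosen lists can share that budget with Brownian mechanisms, provided that a step is run only when it fits in what remains.

### 5.2 A lower bound

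The following packing argument, in the style of [13], shows that the rate, the universe size and the length of the list must all appear in Theorem 4.

**Theorem 5.** Let $\ell\ge1$ and $M\ge256$ be integers. Suppose that
$$N\ge\ell M,\qquad k\ge2\ell\,4^\ell\log M,\qquad q\in Q,\qquad q\le1/\ell,\qquad n\ge5/q.$$
There are $k$ requests with $V=\{0,1\}$, sound and of rate at most $q$ at every dataset, with the following property. If a pure ex-post private mechanism, on every dataset, answers all of them acceptably with loss at most $\epsilon$ with probability at least $1/2$, then
$$\epsilon\ge\frac{q\,\ell\log M}{40}.$$

*Proof.* Embed $[\ell]\times[M]$ in $\mathcal U$. A greedy choice gives a set $\mathcal C\subseteq[M]^\ell$ of words with pairwise Hamming distance at least $\ell/2$ and
$$|\mathcal C|\ge\frac{M^\ell}{2^\ell M^{\ell/2}}\ge2M^{\ell/4}.$$
For $c\in\mathcal C$, let $x_c$ contain $\lceil4/(q\ell)\rceil$ copies of each point $(i,c_i)$. This dataset has at most $5/q$ records.

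Fix distinct $c,c'\in\mathcal C$. With probability at least $4^{-\ell}$, a uniformly random subset of $\mathcal U$ avoids $x_{c'}$ and contains every point of $x_c$ outside $x_{c'}$. Such a subset contains at least $2/q$ records of $x_c$. Since $M^{2\ell}(1-4^{-\ell})^k<1$, there are sets $A_1,\dots,A_k$ that include such a subset for every ordered pair.

Request $t$ demands the answer $0$ if $x$ has no record in $A_t$, and the answer $1$ if it has at least $2/q$ such records. Otherwise it accepts both answers. At rate $q$, its procedure reports whether the subsample meets $A_t$. At other rates it abstains. The error probability at rate $q$ is at most $(1-q)^{2/q}\le e^{-2}<1/5$, so the request is sound and has rate $q$.

Let $E_c$ be the set of outcomes that have loss at most $\epsilon$ and are acceptable for $x_c$. These sets are disjoint. Any two of our datasets are within distance $10/q$. Applying Definition 2.1 along a shortest path shows that, on one fixed dataset $x_{c_0}$, each $E_c$ has probability at least $\frac12e^{-10\epsilon/q}$. Summing over $c$ gives $M^{\ell/4}e^{-10\epsilon/q}\le1$. ∎

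Taking $\ell=\lfloor(\log_2k)/8\rfloor$ and $M=\lfloor N/\ell\rfloor$ gives the bound $\Omega(q\log N\log k)$ in the range stated in the introduction.

## 6 Applications

### 6.1 Relative error and overlapping subpopulations

Fix a budget $\epsilon\le1$, and run the mechanism as in Remark 3. Each conclusion below holds for the whole list with probability at least $1-\beta$.

**Counts.** Suppose that we want a count $c$ within relative error $\zeta\le1/2$, and take $V=\{0,\dots,n\}$. Let $\hat c$ be the count in the subsample. The procedure answers $\min\{\hat c/q,n\}$ if $\hat c\ge25/\zeta^2$, and abstains otherwise.

If $qc\le5/\zeta^2$, Markov's inequality shows that it answers with probability at most $1/5$. If $qc>5/\zeta^2$, Chebyshev's inequality shows that it is wrong with probability at most $1/(\zeta^2qc)<1/5$. So the request is sound. Chebyshev's inequality also shows that the procedure succeeds with probability at least $49/50$ once $qc\ge50/\zeta^2$. For $c\ge50/\zeta^2$, the rate is therefore at most $100/(\zeta^2c)$.

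It follows that every released count is accurate, and that every count of size at least $200\Lambda/(\epsilon\zeta^2)$ is released. This threshold is polylogarithmic in $k$. Separate Brownian mechanisms need counts of order $\sqrt k$, although they remain preferable for short lists or very large universes.

**Arbitrary estimators.** Let $A_1,\dots,A_k\subseteq\mathcal U$ be subpopulations, overlapping in any way, and let $n_t$ be the number of records in $A_t$. Suppose that we have estimators $\psi_t:\mathcal U^{s_t}\to V$ with the following property. Whenever $n_t\ge s_t$, applying $\psi_t$ to $s_t$ random records of that subpopulation, drawn without replacement, gives a value in $\mathcal I_t(x)$ with probability at least $0.9$.

The procedure runs $\psi_t$ on $s_t$ random sampled records from $A_t$, and abstains if there are too few. It is sound. If $qn_t\ge10s_t$, a Chernoff bound shows that it abstains with probability at most $e^{-4.05}<0.02$. So its rate is at most $20s_t/n_t$ whenever $n_t\ge10s_t$. The mechanism thus returns an acceptable answer for every subpopulation with
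$$n_t\ge\frac{40\Lambda}\epsilon\,s_t.$$
For fixed $\epsilon$, each subpopulation needs only a polylogarithmic multiple of the sample that its own estimator needs without privacy.

### 6.2 Estimation in any dimension

A metric space $(\mathcal Y,\mathrm{dist})$ has *negative type* if $\sum_{i,j}b_ib_j\,\mathrm{dist}(y_i,y_j)\le0$ for all finite families with $\sum_ib_i=0$. Examples include the Euclidean, $\ell_1$, Hamming, total variation and Hellinger distances. Schoenberg [23] showed that, for such a metric and every $h>0$, there is a map $\kappa$ into the unit sphere of a Hilbert space with
$$\langle\kappa(y),\kappa(y')\rangle=e^{-\mathrm{dist}(y,y')/h}.$$

**Theorem 6.** Let $\mathcal P$ be any family of distributions on $\mathcal U$, and let $\mu:\mathcal P\to\mathcal Y$ take values in a metric space of negative type. Let $\tau>0$. Suppose that an estimator $\psi:\mathcal U^s\to\mathcal Y$, given $s$ independent samples from any $P\in\mathcal P$, is within $\tau$ of $\mu(P)$ with probability at least $3/4$. If $\epsilon\le1$ and
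$$n\ge C\,\frac{s\log^4(2s)\log(N/\beta)}\epsilon,$$
then there is an $\epsilon$-DP estimator that, given $n$ independent samples from any $P\in\mathcal P$, is within $16\tau$ of $\mu(P)$ with probability at least $1-\beta$.

*Proof.* Put $q=10s/n$, which is at most one for large $C$. Let $\theta$ apply $\psi$ to $s$ records chosen in random order and without replacement from its input. It abstains if there are fewer than $s$ records. Take $\kappa$ with $h=10\tau$, and set $\kappa(\bot)=0$.

Use Theorem 2, with failure probability $\beta/2$, to release an estimate $w$ of $\mathbb E\,\kappa(\theta(S_q(x)))$. Output a maximizer of $\langle w,\kappa(y)\rangle$ over the finite range of $\psi$. The bound on $n$ makes this $\epsilon$-DP.

Let $U$ be the fraction of ordered $s$-tuples of distinct records of $x$ on which $\psi$ is within $\tau$ of $\mu(P)$. Hoeffding's inequality for U-statistics [30] states that
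$$\Pr[U\le\mathbb EU-t]\le e^{-2\lfloor n/s\rfloor t^2}.$$
Hence $U\ge0.7$, except with probability $\beta/2$. Fix such an $x$. Abstention has probability less than $0.02$, so $\theta(S_q(x))$ is within $\tau$ of $\mu(P)$ with probability at least $0.7\cdot0.98>2/3$.

Write $g(y)=\langle\mathbb E\,\kappa(\theta(S_q(x))),\kappa(y)\rangle$. Some $y$ in the range of $\psi$ is within $\tau$ of $\mu(P)$, and it satisfies
$$g(y)\ge\tfrac23e^{-0.2}>0.54.$$
Every $y$ farther than $16\tau$ from $\mu(P)$ satisfies
$$g(y)\le\tfrac13+\tfrac23e^{-1.5}<0.49.$$
When Theorem 2 succeeds, $\langle w,\kappa(y)\rangle$ is within $0.01$ of $g(y)$ for every $y$. The maximizer is then within $16\tau$ of $\mu(P)$. ∎

The factor $\log N/\epsilon$ cannot be removed in general. One sample identifies an unknown point mass, whereas a packing argument shows that pure privacy needs $\Omega(\log N/\epsilon)$ samples.

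## 7 Conclusion

Over a finite universe, the privacy cost of a list of sound requests is at most the largest sampling rate that they need, times logarithmic factors. The statistics can be arbitrary, and the mechanism finds the rate as it runs. The proof rests on one property of subsampling: changes to $r$ records affect only about $qr$ sampled records, so earlier answers can be used to correct later ones.

Several questions remain open. We do not know whether the same bound holds when each statistic is chosen after seeing the previous answer, since Remark 3 charges for every round of adaptivity. The upper bound has $\log^3k$ where the lower bound has $\log k$, and the factors of $\log n$ and $\log s$ may be unnecessary. Finally, it would be useful to identify natural classes of nonlinear estimators for which the refinement step can be computed efficiently.
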